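# Time consistent reformulations of static risk averse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a multistage problem, in which one law invariant risk measure is applied to the total cost, can be replaced by a nested problem with law invariant conditional risk measures. These may depend on the problem. We require that, for every convex problem on every finite scenario tree, each optimal policy be optimal for some such nested problem. If all risk measures are coherent, this holds exactly for the likelihood (reverse Kullback–Leibler) risk measures, which range from the expectation to the maximum. The optimal value can then be preserved as well. For convex conditional risk measures we give a necessary and sufficient condition. It admits the Cressie–Read balls of order $0\le k\le 2$ and excludes the Average Value-at-Risk at levels in $(0,1)$. If the convex conditional risk measures may depend only on the stage, the only coherent solution is the Entropic Value-at-Risk.

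**Keywords:** Multistage stochastic programming, Time consistency, Law invariant risk measures, Distributionally robust optimization, Relative entropy

## 1. Introduction

Suppose that decisions $x_1,\dots,x_T$ are made along a finite scenario tree with $T$ stages. Let $\Omega$ be the set of scenarios (leaves), each of positive probability. A policy $x$ assigns a decision vector to every node. It is feasible, written $x\in\mathfrak X$, if $x_t\in\mathcal X_t(x_{t-1},\omega)$ along every scenario $\omega$, with $x_0$ given. Its total cost is
$$J(x)(\omega):=\sum_{t=1}^T f_t(x_t(\omega),\omega).$$
The data $f_t,\mathcal X_t$ depend on $\omega$ only through the node at stage $t$. The problem is *convex* if the functions $f_t(\cdot,\omega)$ and the graphs of $\mathcal X_t(\cdot,\omega)$ are convex. It is *linear* if they are affine and polyhedral, respectively.

Throughout, a *risk measure* is a law invariant, convex and monotone functional $\sigma$ on $L_\infty[0,1]$ with $\sigma(0)=0$ and $\sigma(Z+a)=\sigma(Z)+a$ for $a\in\mathbb R$. It is *coherent* if it is also positively homogeneous [2]. By law invariance it can be applied to a random variable on any finite probability space. A risk measure $\rho$ defines the *static* problem
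$$\operatorname*{Min}_{x\in\mathfrak X}\ \rho(J(x)).\tag{1.1}$$

Alternatively, assign a risk measure $\rho_v$ to every nonterminal node $v$. Equip the set $C(v)$ of children of $v$ with the conditional probabilities, and put
$$V_\omega(Z):=Z(\omega),\qquad V_v(Z):=\rho_v\big((V_c(Z))_{c\in C(v)}\big).$$
The value at the root is the *composite* $\varrho(Z)$, which in general is not law invariant. It defines the *nested* problem
$$\operatorname*{Min}_{x\in\mathfrak X}\ \varrho(J(x)),\tag{1.2}$$
which is time consistent and can be solved by dynamic programming [13].

Shapiro [14] asked whether, for a given $\rho$, problem (1.1) is equivalent to (1.2) for some choice of the conditional risk measures. He examined the sufficient condition $\rho=\varrho$. On a tree with $n\times n$ equally likely scenarios, $n\ge3$, and with coherent $\rho_v$, he showed that it leaves only the expectation and the maximum. On atomless spaces and without homogeneity it leaves the entropic risk measures; see Kupper and Schachermayer [10], and [4] for two periods. Approximation of $\rho$ by composites is studied in [7].

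The identity $\rho=\varrho$ is more than the question requires, because the $\rho_v$ may be chosen for the problem at hand (cf. [16]). Pflug and Pichler [12] use conditional risk functionals that depend on a worst-case density, and Asamov and Ruszczyński [3] construct problem-specific nested approximations. Shapiro and Li [15] construct conditional risk measures that make a given policy time consistent, and point out that these are not law invariant. For convex problems, law invariance is the whole difficulty, since otherwise one can take conditional expectations under a worst-case distribution. To our knowledge, it was not known for which $\rho$ law invariant conditional risk measures suffice.

Let $\mathcal C$ be the class of all composites. Let $\mathcal C_{\rm coh}$ consist of those with coherent $\rho_v$, as in [14]. Let $\mathcal C_{\rm st}$ consist of those in which $\rho_v$ depends only on the stage of $v$, as in [4]. We say that $\rho$ is *reducible* to a class if, for every tree and every convex problem on it, each optimal policy of (1.1) is optimal for (1.2) with some $\varrho$ in that class.

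The answer is expressed through divergence risk measures. Let $f$ be strictly convex and continuously differentiable on $(0,\infty)$, with $f(1)=0$ and $f(0):=f(0+)$. For $r\in[0,\infty]$ put
$$R^f_r(Z):=\sup\{\mathbb E[DZ]:\ D\ge0,\ \mathbb E D=1,\ \mathbb E f(D)\le r\}.\tag{1.3}$$
This is the expectation for $r=0$ and the essential supremum for $r=\infty$. The choice $f(x)=x\log x$ gives the Entropic Value-at-Risk $\mathsf{EVaR}_r$ [1]. The choice $f(x)=-\log x$ gives the *likelihood risk measure* $\Lambda_r$, which is used in robust optimization for its statistical properties [11, 17, 18].

We prove that the reducible coherent risk measures $\rho$ are exactly the following.

| Conditional risk measures | Depending only on the stage | Depending on the node |
|---|---|---|
| coherent | expectation and maximum | $\Lambda_r$, $0\le r\le\infty$ |
| convex | $\mathsf{EVaR}_r$, $0\le r\le\infty$ | those satisfying condition (S) of Theorem 2.2 |

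Roughly, condition (S) says that the worst-case density and its reciprocal are both convex functions of the cost.

The principal result, Theorem 2.1, is the upper right entry. In the class considered in [14], the expectation and the maximum are the endpoints of a curve of solutions, and there are no other solutions. The nested problem can be built from likelihood risk measures and has the same optimal value as (1.1). It may have additional optimal policies, but not if the costs are strictly convex. We also show that the $\Lambda_r$ are the only coherent risk measures that are suprema of coherent composites on every tree.

Reducibility of $\mathsf{EVaR}_r$ is the known Lagrangian relation between entropy constraints and entropy penalties [6]; for that entry our contribution is the converse. Reducibility of $\Lambda_r$ comes from the chain rule for relative entropy, which writes a likelihood ball as a union of rectangular sets. A union of this kind is used in [9] for $L_p$ balls of transition kernels.

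## 2. Main results

We use two known facts about a risk measure $\sigma$. First, $\sigma(\mathbb E[Z|\mathcal G])\le\sigma(Z)$ for every finite subalgebra $\mathcal G$ [5, Section 4.5]; in particular $\sigma\ge\mathbb E$. Second, $\sigma(Z)\le\liminf\sigma(Z_k)$ if the $Z_k$ are uniformly bounded and converge to $Z$ almost surely [8]. Applied to dyadic conditional expectations, these facts show that $\sigma$ is determined by its values on the spaces of $2^k$ equally likely points.

From now on all probability spaces are finite and all points have positive probability. A *density* is a variable $D\ge0$ with $\mathbb ED=1$. We call $(Z,D)$ a *pair* of $\sigma$ if $D$ is a subgradient at $Z$, that is,
$$\sigma(Y)\ge\sigma(Z)+\mathbb E[D(Y-Z)]\quad\text{for all }Y.\tag{2.1}$$
Then $D$ is a density. A coherent $\sigma$ is the support function of a compact convex set $\mathfrak A$ of densities, its *dual set*. In that case $(Z,D)$ is a pair if and only if $D$ maximizes $\mathbb E[DZ]$ over $\mathfrak A$.

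Pairs have the following two properties.

**(P1)** If $\pi:\Omega'\to\Omega$ is measure preserving, the *pullback* $(Z\circ\pi,D\circ\pi)$ is a pair.

**(P2)** If $D(\omega)<D(\omega')$, then $Z(\omega)\le Z(\omega')$.

Property (P1) follows from $\sigma(Y)\ge\sigma(\mathbb E[Y|\pi])$. For (P2), use (P1) to split off pieces of equal probability from $\omega$ and $\omega'$. Then interchange the values of $Z$ on these pieces and apply (2.1).

Write $\Phi(D):=\mathbb Ef(D)$. For $0<r<\infty$ the density $D\equiv1$ is a Slater point in (1.3). Hence for every pair of $R^f_r$ there are $a\in\mathbb R$ and $b\ge0$ with
$$Z=a+bf'(D)\ \text{ on }\{D>0\},\qquad Z\le a+bf'(0+)\ \text{ on }\{D=0\},\tag{2.2}$$
where $bf'(0+):=0$ if $b=0$. Conversely, if $D>0$ is a density with $\Phi(D)=r$ and $b\geq 0$, the gradient inequality for $f$ shows that $(a+bf'(D),D)$ is a pair of $R^f_r$.

On a tree we regard a node also as the set of scenarios through it, and write $\mathbb E_v$ for expectation on $C(v)$. A node may have a single child. For a density $D$ put $d_v:=\mathbb E[D|v]$, and call $v$ *null* if $d_v=0$. At the other nodes put
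$$m_v:=\mathbb E[DZ|v]/d_v,\qquad \zeta_v:=(d_c/d_v)_{c\in C(v)}.$$
A composite $\varrho$ *supports* $(Z,D)$ if (2.1) holds with $\varrho$ in place of $\sigma$. We abbreviate $V_v(Z)$ to $V_v$.

**Lemma 2.1.** *For a composite $\varrho$ and a density $D$ the following are equivalent.*

(a) *$\varrho$ supports $(Z,D)$.*

(b) *$\varrho(Z+H)\ge\varrho(Z)$ whenever $\mathbb E[DH]=0$ and $H$ is constant on each null node.*

(c) *$((V_c)_{c\in C(v)},\zeta_v)$ is a pair of $\rho_v$ at every nonterminal node $v$ that is not null.*

*In that case, at every node that is not null,*
$$V_v(Y)\ge V_v+\mathbb E[D(Y-Z)|v]/d_v\quad\text{for all }Y,\tag{2.3}$$
$$\mathbb E[Z|v]\le V_v\le m_v.\tag{2.4}$$
*The first inequality in (2.4) also holds at null nodes. The second is an equality if $\varrho\in\mathcal C_{\rm coh}$.*

**Proof.** Clearly (a) implies (b). Assume (b), and fix $v$ as in (c) and $W\in\mathbb R^{C(v)}$. Let $H:=W_c-V_c-\rho_v(W)+V_v$ on each $c\in C(v)$, and $H:=0$ outside $v$. Then $H$ is constant on null nodes. Also $V_v(Z+H)=V_v$, so $\varrho(Z+H)=\varrho(Z)$. Applying (b) to $H-\mathbb E[DH]$ gives $\mathbb E[DH]\le0$. This is inequality (2.1) for $\rho_v$ at $W$, and (c) follows.

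Condition (c) gives (2.3) by backward induction, and (2.3) at the root is (a). The first inequality in (2.4) follows from $\rho_v\ge\mathbb E_v$. The second follows from (2.3) with $Y=0$. In the coherent case, $Y=2Z$ gives the reverse inequality. □

By Tychonoff's theorem, the set of risk measures is compact under pointwise convergence, and the coherent ones form a closed subset. Risk measures are 1-Lipschitz in the supremum norm. Hence on a given tree $\varrho(Y)$ is jointly continuous in $Y$ and $(\rho_v)$, and each of our classes is compact.

**Lemma 2.2.** *For a risk measure $\rho$ and any of the classes $\mathcal C$, $\mathcal C_{\rm coh}$, $\mathcal C_{\rm st}$, the following are equivalent.*

(a) *$\rho$ is reducible to the class.*

(b) *The defining property of reducibility holds for the linear problems in which (1.1) has a unique optimal policy.*

(c) *On every tree, every pair of $\rho$ is supported by a composite in the class.*

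**Proof.** Assume (c). Let $\bar x$ solve a convex problem (1.1), and put $Z:=J(\bar x)$. Then $Z$ minimizes the finite convex function $\rho$ over the convex set $\{Y:Y\ge J(x)\text{ for some }x\in\mathfrak X\}$. So there is a pair $(Z,D)$ with
$$\mathbb E[DJ(x)]\ge\mathbb E[DZ]\quad\text{for all }x\in\mathfrak X.\tag{2.5}$$
Any composite supporting this pair makes $\bar x$ optimal. This gives (a), and (a) implies (b).

Assume (b), and let $(Z,D)$ be a pair on a tree. Consider the following problem of hedging the terminal cost $Z$, with transaction cost $\varepsilon\ge0$. At each nonterminal node $v$ that is not null, we choose $h_v\in\mathbb R^{C(v)}$ and pay $\varepsilon\|h_v\|_\infty-\mathbb E_v[\zeta_vh_v]$. At the next stage we pay $h_v(c)$ if the child $c$ is reached. With the usual auxiliary variables this is a linear problem. By (2.1), its total cost $J_\varepsilon(h)$ satisfies
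$$\rho(J_\varepsilon(h))\ge\rho(Z)+\varepsilon\sum_vP(v)d_v\|h_v\|_\infty .$$
Thus $h=0$ is the unique optimal policy for $\varepsilon>0$.

By (b), $h=0$ is also optimal for some $\varrho_\varepsilon$ in the class. A cluster point $\varrho$ as $\varepsilon\downarrow0$ satisfies $\varrho(J_0(h))\ge\varrho(Z)$ for all $h$.

Let $H$ be as in Lemma 2.1(b). Put $M_v:=\mathbb E[DH|v]/d_v$ if $v$ is not null, and otherwise let $M_v$ be the constant value of $H$ on $v$. For $h_v(c):=M_c-M_v$ we have $\mathbb E_v[\zeta_vh_v]=0$, and the payments telescope to $J_0(h)=Z+H$. By Lemma 2.1, $\varrho$ supports $(Z,D)$. □

We will test a pair $(Z,D)$ on $\Omega$ by *grafting*. Take finitely many trees of equal depth whose leaves are labeled by points of $\Omega$. Attach each to a common root with a small probability. Then attach one more tree, chosen so that the label of a random leaf has the original distribution $P$. This is possible because $P$ is strictly positive. By (P1), the labels define a pair on the resulting tree.

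For a probability vector $\mu$ on $\Omega$, possibly with zero entries, write $d(\mu):=\mathbb E_\mu D$. If $d(\mu)>0$, write $m(\mu):=\mathbb E_\mu[DZ]/d(\mu)$. Graft two trees of depth one with label distributions $\mu$ and $\mu'$. If a composite supports the resulting pair, then (P2) at the root and (2.4) give
$$d(\mu)<d(\mu')\ \Longrightarrow\ \mathbb E_\mu Z\le m(\mu').\tag{2.6}$$
If the composite is in $\mathcal C_{\rm coh}$, they give
$$0<d(\mu)<d(\mu')\ \Longrightarrow\ m(\mu)\le m(\mu').\tag{2.7}$$

Suppose that $D$ is nonconstant and one of these implications holds for all $\mu,\mu'$. Then its conclusion also holds when $d(\mu)=d(\mu')>0$. To see this, mix $\mu$ with a small mass at a minimum point of $D$, mix $\mu'$ with the same mass at a maximum point, and let the mass tend to zero.

The next lemma recovers a risk measure from the form of its pairs.

**Lemma 2.3.** *Let $\rho$ be coherent. Suppose that every pair of $\rho$ with nonconstant $D$ satisfies one of the conditions*

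($\alpha$) *$Z=\max Z$ on $\{D>0\}$;*

($\beta$) *$D>0$ and $Z=a+bf'(D)$ for some $a\in\mathbb R$ and $b>0$.*

*Then $\rho=R^f_r$ for some $r\in[0,\infty]$.*

**Proof.** Consider $N\ge2$ equally likely points, and let $\mathfrak A$ be the dual set of $\rho$. We first find an $r$ that works on this space. If $\mathfrak A=\{1\}$, take $r=0$. If $\mathfrak A$ contains all densities, take $r=\infty$. Exclude these two cases.

The set $\mathfrak A-1$ spans a nonzero permutation invariant subspace of the vectors with mean zero, and hence spans all of them. So $\mathfrak A$ has interior points in the hyperplane $\{\mathbb ED=1\}$. Averaging over permutations shows that $1$ is such a point.

Let $B$ be the set of strictly positive points of the relative boundary of $\mathfrak A$. Each $D\in B$ is nonconstant and forms a pair with a nonconstant $Z$. Condition ($\alpha$) is impossible for this pair, so ($\beta$) gives
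$$\mathbb E[f'(D)(D'-D)]\le0\quad\text{for all }D'\in\mathfrak A.\tag{2.8}$$

Every point of $B$ is joined to all sufficiently close points of $B$ by Lipschitz arcs in $B$, obtained by projecting segments radially from $1$. Along such an arc $D_t$, inequality (2.8) says that $s\mapsto\mathbb E[f'(D_t)D_s]$ is maximal at $s=t$. Therefore $\frac{d}{dt}\Phi(D_t)=0$ almost everywhere. It follows that $\Phi$ is locally constant on $B$.

Let $\mathcal O$ be the convex set of those $Z$ whose first coordinate is strictly the largest. A subgradient $D$ at $Z\in\mathcal O$ is a boundary point of $\mathfrak A$. Under ($\alpha$) it would be concentrated at one point, and by symmetry $\mathfrak A$ would contain all densities. So ($\beta$) holds and $D\in B$.

The subdifferential is upper semicontinuous with nonempty convex values. Hence the set of all subgradients at points of $\mathcal O$ is connected, and $\Phi$ has a constant value $r$ on it. By ($\beta$), each of these pairs is also a pair of $R^f_r$. Thus $\rho=R^f_r$ on $\mathcal O$, and by symmetry and continuity on all of $\mathbb R^N$.

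Finally, let $I_k$ be the set of $r\in[0,\infty]$ that work for $N=2^k$. On a finite space, $r\mapsto R^f_r(Z)$ is concave and has the limits $\mathbb EZ$ at $0$ and $\max Z$ at $\infty$. It is therefore continuous on $[0,\infty]$. So the $I_k$ are nonempty, compact and decreasing, and any $r$ in their intersection gives $\rho=R^f_r$. □

For $r<\infty$, an *allocation* of $r$ is a family $\mathbf r=(r_v)$ of nonnegative numbers, indexed by the nonterminal nodes, such that $\sum_vP(v)r_v\le r$. Let $\varrho_{\mathbf r}$ be the composite with $\rho_v=\Lambda_{r_v}$.

**Theorem 2.1.** *For a coherent risk measure $\rho$ the following are equivalent.*

(i) *$\rho$ is reducible to $\mathcal C_{\rm coh}$.*

(ii) *On every finite tree, $\rho$ is the supremum of a family of composites from $\mathcal C_{\rm coh}$.*

(iii) *$\rho=\Lambda_r$ for some $r\in[0,\infty]$.*

*Moreover, let $\rho=\Lambda_r$ with $r<\infty$. Then $\rho=\max_{\mathbf r}\varrho_{\mathbf r}$ on every tree. If (1.1) is convex and has an optimal policy, there is an allocation for which (1.2) has the same optimal value, and every optimal policy of (1.1) is optimal for (1.2), also conditionally at every node. If in addition all $f_t(\cdot,\omega)$ are strictly convex, the two problems have the same unique optimal policy.*

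**Proof.** *Consequences of (iii).* The maximum is its own composite, so let $r<\infty$. A positive density $D$ is the product of its one-step densities $\zeta_v$ along each scenario, and these can be chosen independently of each other. Taking logarithms gives
$$-\mathbb E\log D=\sum_vP(v)\,\big(-\mathbb E_v\log\zeta_v\big).\tag{2.9}$$
By backward induction, $\varrho_{\mathbf r}(Y)$ is the maximum of $\mathbb E[DY]$ over the densities with $-\mathbb E_v\log\zeta_v\le r_v$ for all $v$. By (2.9), the union of these sets over all allocations is the dual set of $\Lambda_r$. Thus $\Lambda_r=\max_{\mathbf r}\varrho_{\mathbf r}$, which gives (ii).

Now let $\bar x$ solve a convex problem (1.1). Take the pair $(Z,D)$ in (2.5), and note that $D>0$. By (2.9), $r_v:=-\mathbb E_v\log\zeta_v$ is an allocation. For every feasible $x$,
$$\Lambda_r(J(x))\ge\varrho_{\mathbf r}(J(x))\ge\mathbb E[DJ(x)]\ge\Lambda_r(J(\bar x)).\tag{2.10}$$
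If $x$ solves (1.1), equality holds throughout. This proves (i) and the equality of the optimal values.

It also shows that such an $x$ minimizes $\mathbb E[DJ(\cdot)]$ and that $\varrho_{\mathbf r}$ supports $(J(x),D)$. If a feasible $x'$ differs from $x$ only at a node $v$ and its descendants, then $\mathbb E[D(J(x')-J(x))|v]\ge0$. So (2.3) gives $V_v(J(x'))\ge V_v(J(x))$, which is conditional optimality.

By (2.10), every solution of (1.2) minimizes $\mathbb E[DJ(\cdot)]$. For strictly convex costs this minimizer is unique, since $D>0$.

*(i) implies (iii).* Let $(Z,D)$ be a pair with nonconstant $D$. By Lemma 2.2 all its pullbacks to trees are supported in $\mathcal C_{\rm coh}$, so (2.7) holds for all $\mu,\mu'$. Hence the linear function $\mu\mapsto\mathbb E_\mu[DZ]$ is constant on the probability vectors with $\mathbb E_\mu D=1$. These include the strictly positive vector $P$. It follows that $DZ$ is orthogonal to every vector orthogonal to both $D$ and $1$. That is,
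$$DZ=aD-b\quad\text{for some }a,b\in\mathbb R.\tag{2.11}$$
If $b=0$, then (P2) gives ($\alpha$). If $b\neq0$, then $D>0$ and $Z=a-b/D$, and (P2) gives $b>0$. Lemma 2.3 with $f=-\log$ now yields (iii).

*(ii) implies (iii).* On a given tree, let $K$ be the set of densities $D$ such that $\mathbb E[D\,\cdot]\le\varrho\le\rho$ for some $\varrho\in\mathcal C_{\rm coh}$. This set is compact, and by (ii) its support function is $\rho$. So $K$ contains all extreme points of the dual set of $\rho$.

Call a pair *extreme* if its density is such an extreme point. An extreme pair on $\Omega$ is then supported in $\mathcal C_{\rm coh}$ on every tree with scenario set $\Omega$. In particular, (2.7) holds for it when $\mu$ and $\mu'$ are the conditional distributions on two disjoint sets $A$ and $A'$.

Pairs with $\rho(Z)=\max Z$ satisfy ($\alpha$), so suppose that $\rho(Z)<\max Z$. We claim that every subgradient at $Z$ is a function of $Z$. The subgradients form a face of the dual set, so it suffices to consider an extreme pair $(Z,D)$.

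Suppose that $Z(\omega)=Z(\omega')=z$ and $D(\omega)<D(\omega')$. There is a point $\omega''$ with $D(\omega'')>0$ and $Z(\omega'')\ne z$. If $z<\max Z$, a maximum point of $Z$ has this property by (P2). If $z=\max Z$, such a point exists because $\mathbb E[DZ]<\max Z$.

Split $\omega''$ into $M$ equal pieces. Conditional expectation maps the new dual set onto the old one, and the preimage of $D$ is a face. Choose an extreme point $\tilde D$ of this face. It forms an extreme pair with the pullback of $Z$, and agrees with $D$ outside $\omega''$. There are two cases.

- If $Z(\omega'')>z$, then (P2) gives $\tilde D\ge D(\omega')>0$ on all pieces. Choose a piece $e$ with $\tilde D(e)\le D(\omega'')$, and put $A:=\{\omega,e\}$, $A':=\{\omega'\}$.
- If $Z(\omega'')<z$, then (P2) gives $\tilde D\le D(\omega)$ on all pieces. Choose a piece $e$ with $\tilde D(e)>0$, and put $A:=\{\omega\}$, $A':=\{\omega',e\}$.

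In both cases $0<\mathbb E[\tilde D|A]<\mathbb E[\tilde D|A']$ for large $M$. But the $\tilde D$-weighted mean of $Z$ is strictly larger on $A$ than on $A'$. This contradicts (2.7) and proves the claim.

The claim also applies to every pullback $Z\circ\pi$. Hence the subgradients at $Z\circ\pi$ are exactly the pullbacks of the subgradients at $Z$. So all pullbacks of an extreme pair $(Z,D)$ are extreme, and are therefore supported in $\mathcal C_{\rm coh}$. This is all that the derivation of (2.11) used.

Thus $D\equiv1$ or $D=b/(a-Z)$ with $b>0$. In the latter case $a-b=\rho(Z)$ by (2.11). With $X:=Z-\rho(Z)$, both cases take the form
$$D=\frac1{1-tX}>0,\qquad t\ge0,\qquad \mathbb E\Big[\frac X{1-tX}\Big]=0.$$
The last expectation is strictly increasing in $t$ on the interval where $1-tX>0$. So there is only one extreme subgradient at $Z$, and hence only one subgradient. It is constant or satisfies ($\beta$) with $f=-\log$. Lemma 2.3 gives (iii). □

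**Remark 1.** For a convex problem with an optimal policy and $r<\infty$, Theorem 2.1 gives
$$\min_{x\in\mathfrak X}\Lambda_r(J(x))=\max_{\mathbf r}\ \inf_{x\in\mathfrak X}\varrho_{\mathbf r}(J(x)).$$
Each allocation thus yields a lower bound by dynamic programming, and the best of these bounds is exact. The radius $r$ acts as a budget divided among the nodes, with each node charged according to its probability.

**Remark 2.** If we demand equal sets of optimal policies in all linear problems, or allow nonconvex problems, only the expectation and the maximum remain reducible to $\mathcal C_{\rm coh}$.

Indeed, let $0<r<\infty$. On the uniform $2\times2$ tree take $D=(1+s,1-s)$ at both second stage nodes, with $-\mathbb E\log D=r$, and put $Z:=-1/D$. Obtain $Y$ by replacing $Z$ on one of these nodes $v$ by the constant $m_v$. Then $\mathbb E[DY]=\mathbb E[DZ]$, and (2.2) shows that $\Lambda_r(Y)>\Lambda_r(Z)$. On the other hand, $\varrho(Y)=\varrho(Z)$ for every $\varrho\in\mathcal C_{\rm coh}$ supporting $(Z,D)$.

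So in the hedging problem with $\varepsilon=0$, every coherent composite that makes $Z$ optimal also makes $Y$ optimal. For the nonconvex case take $\varepsilon>0$, and add at the root the alternative of incurring the cost $Y-\delta$, where $0<\delta<\Lambda_r(Y)-\Lambda_r(Z)$. The static optimum is still $Z$. The limit argument of Lemma 2.2 would give a supporting $\varrho\in\mathcal C_{\rm coh}$ with $\varrho(Y-\delta)\ge\varrho(Z)$, which is impossible.

**Remark 3.** Unlike the theorem in [14], Theorem 2.1 concerns all trees at once. This is necessary in (ii). On the uniform $n\times n$ tree, the average of the two largest costs is the maximum of two coherent composites. One takes the maximum at the root and averages the two largest values at the second stage. The other interchanges these operations.

We now allow convex conditional risk measures. A function on a finite subset of $\mathbb R$ is called concave or convex if its piecewise linear interpolant is.

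**Theorem 2.2.** *A risk measure $\rho$, not necessarily coherent, is reducible to $\mathcal C$ if and only if every pair $(Z,D)$ of $\rho$ with nonconstant $D$ has the following property.*

(S) *The variable $Z$ is constant on each set $\{D=d\}$ with $d>0$. The function $\varphi(d):=\max\{Z(\omega):D(\omega)=d\}$ is concave on the range of $D$, and $d\,\varphi(d)$ is convex there.*

**Proof.** Suppose that $\rho$ is reducible. By Lemma 2.2 and (2.6), $\mathbb E_\mu Z\le m(\mu')$ whenever $d(\mu)=d(\mu')>0$. Taking two point masses shows that $Z$ is constant on $\{D=d\}$ for $d>0$.

Let $d_1<d<d_2$ be values of $D$, and choose points $\omega_1,\omega,\omega_2$ attaining the corresponding values of $\varphi$. Let $\mu$ be the distribution on $\{\omega_1,\omega_2\}$ with $d(\mu)=d$. Comparing it in both directions with the point mass at $\omega$ gives
$$\mathbb E_\mu Z\le\varphi(d)\le m(\mu).$$
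These are the required concavity and convexity inequalities.

Conversely, let $(Z,D)$ be a pair on a tree. If $D$ is constant, the expectation supports it. Otherwise assume (S). Let $L$ and $G$ be the piecewise linear interpolants of $\varphi(d)$ and $d\varphi(d)$, and put $U(d):=G(d)/d$ for $d>0$.

Let $d=(1-\theta)d_1+\theta d_2>0$, where $d_1<d_2$ are consecutive values of $D$. Both $L(d)$ and $U(d)$ are averages of $\varphi(d_1)$ and $\varphi(d_2)$. The weights of $\varphi(d_2)$ are $\theta$ and $\theta d_2/d\ge\theta$, respectively, and both are nondecreasing in $\theta$. Since $\varphi$ is nondecreasing by (P2), the functions $L$ and $U$ are nondecreasing and $L\le U$.

We construct numbers $y_v$ that will become the values $V_v$. At null nodes put $y_v:=\mathbb E[Z|v]$ and use the expectation as $\rho_v$. Note that $y_v\le L(0)$ at these nodes. At the other nodes we proceed from the root, where $y:=L(1)$, and maintain
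$$L(d_v)\le y_v\le U(d_v).\tag{2.12}$$

Given $y_v$ at a nonterminal node, define $W(s)\in\mathbb R^{C(v)}$ for $s\in[0,1]$ by
$$W_c(s):=(1-s)L(d_c)+sU(d_c)\ \text{ if }d_c>0,\qquad W_c(s):=y_c\ \text{ if }d_c=0.$$
Each $W(s)$ is comonotone with $\zeta_v$. Concavity of $L$ and convexity of $G$ give
$$\mathbb E_vW(0)\le L(d_v)\le y_v\le U(d_v)\le\mathbb E_v[\zeta_vW(1)].$$
Let $s$ be the largest number in $[0,1]$ with $\mathbb E_vW(s)\le y_v$. Then
$$\kappa_v:=\mathbb E_v[\zeta_vW(s)]-y_v\ge0.$$
This is clear if $s=1$. If $s<1$, then $y_v=\mathbb E_vW(s)$, so $\kappa_v$ is the covariance of two comonotone variables.

Put $y_c:=W_c(s)$, which preserves (2.12). Writing $F^{-1}$ for quantile functions, define
$$\rho_v(Y):=\max\Big\{\mathbb EY,\ \int_0^1F_Y^{-1}(u)F_{\zeta_v}^{-1}(u)\,du-\kappa_v\Big\}.$$
This is a risk measure, since $\kappa_v\geq 0$. For $Y$ on $C(v)$ the integral is at least $\mathbb E_v[\zeta_vY]$, with equality at $Y=W(s)$. Hence $\rho_v(W(s))=y_v$, and $(W(s),\zeta_v)$ is a pair of $\rho_v$.

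At the leaves $y_\omega=Z(\omega)$, because $L=U=\varphi$ at the positive values of $D$. Therefore $V_v=y_v$ at all nodes, and the composite supports $(Z,D)$ by Lemma 2.1. Lemma 2.2 completes the proof. □

**Corollary 2.1.** *Let $0<r<\infty$. If $f'(x)$ is concave and $xf'(x)$ is convex on $(0,\infty)$, then $R^f_r$ is reducible to $\mathcal C$. The converse holds provided some positive density on a finite space has $\Phi(D)>r$. In particular, for the Cressie–Read divergence with $f''(x)=x^{k-2}$, the risk measure $R^f_r$ is reducible to $\mathcal C$ if and only if $0\le k\le2$.*

**Proof.** Under the stated conditions (2.2) implies (S). Here we use that lowering $\varphi(0)$ preserves concavity of $\varphi$ and does not change $d\varphi(d)$.

For the converse, fix three positive numbers and a positive density $D_0$ whose range contains them. Let $D_1$ be a positive density with $\Phi(D_1)>r$. Mix the law of $D_0$, with a small weight, and the law of $1+t(D_1-1)$. The divergence of the mixture is below $r$ at $t=0$ and above $r$ at $t=1$. So for some $t$ we obtain a positive density $D$ with $\Phi(D)=r$ whose range contains the three numbers. Condition (S) for the pair $(f'(D),D)$ gives both required inequalities at these numbers.

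In the Cressie–Read case, $f'''(x)=(k-2)x^{k-3}$ and $(xf'(x))''=kx^{k-2}$. For $k\notin[0,2]$ the divergence is unbounded, so the converse applies. □

The range $0\le k\le2$ contains the likelihood, Hellinger, Kullback–Leibler and $\chi^2$ balls, at $k=0,\frac12,1,2$.

**Remark 4.** No spectral risk measure other than the expectation and the maximum is reducible to $\mathcal C$. On $N\ge3$ equally likely points, a spectral risk measure has a single density $D$ that forms a pair with every increasing vector $Z$. If $D$ is nonconstant, (S) forces it to have only two values and no repeated positive value. Hence $D=(0,\dots,0,N)$.

For the Average Value-at-Risk there is a small example. Let the root have two equally likely children, and choose $x\in[0,\frac14]$ at the root. At the first child the cost is $1+x$. At the second it is $8-2x$ with conditional probability $\frac14$, and $-2x$ otherwise. Then $\mathsf{AVaR}_{1/2}=(11+x)/4$, which is minimal only at $x=0$. For any composite, the values at the two children are $1+x$ and $w-2x$ with $w\ge2$. By (P2), every subgradient at the root puts weight at least $\frac12$ on the second child. So every nested problem has the unique solution $x=\frac14$.

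**Theorem 2.3.** *A coherent risk measure $\rho$ is reducible to $\mathcal C_{\rm st}$ if and only if $\rho=\mathsf{EVaR}_r$ for some $r\in[0,\infty]$. It is reducible to $\mathcal C_{\rm st}\cap\mathcal C_{\rm coh}$ if and only if it is the expectation or the maximum.*

**Proof.** The expectation, the maximum and the entropic risk measures $b\log\mathbb Ee^{Z/b}$, $b>0$, are their own composites. For $0<r<\infty$, apply (2.2) to a pair of $\mathsf{EVaR}_r$. If $b=0$, the maximum supports the pair. If $b>0$, then $D$ is proportional to $e^{Z/b}$, and the entropic risk measure supports it. This proves sufficiency in both statements.

Conversely, let $\rho$ be reducible to $\mathcal C_{\rm st}$, and let $(Z,D)$ be a pair with nonconstant $D$. By Theorem 2.2, $Z=\varphi(D)$ on $\{D>0\}$. Fix $\theta\in(0,1)$. Choose a grid $0<t_0<\dots<t_n$ in $[\min D,\max D]$, with $n\geq1$, that contains all positive values of $D$ and satisfies $t_j\ge\theta t_{j+1}$. Choose distributions $\mu_j$ with $d(\mu_j)=t_j$, taking a point mass whenever $t_j$ is a value of $D$.

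Let $S_j$ be the tree of depth one with label distribution $\mu_j$. For a positive probability vector $p$ on $\{0,\dots,n\}$, let $S(p)$ be the tree whose root leads to $S_j$ with probability $p_j$.

Take $p$ uniform. For $0\le j,k<n$, obtain $p^{jk}$ from $p$ by moving mass $\eta$ from $j$ to $j+1$ and mass $\eta'$ from $k+1$ to $k$. Here $\eta,\eta'>0$ are chosen so that $\eta+\eta'<1/(n+1)$ and
$$\eta\,(t_{j+1}-t_j)=\theta\,\eta'\,(t_{k+1}-t_k).$$
Graft $S(p)$ and all the $S(p^{jk})$ into one four-stage tree, and take a supporting composite from $\mathcal C_{\rm st}$.

All copies of $S_j$ receive the same value $w_j\in[\min Z,\max Z]$. If $t_j$ is a value of $D$, then $w_j=\varphi(t_j)$. Let $\sigma$ be the second stage risk measure, and let $g(q)$ be its value at $w=(w_j)$ under the distribution $q$. The mean of $t$ under $p^{jk}$ is smaller than its mean $\bar t$ under $p$. Hence (P2) at the root gives $g(p^{jk})\le g(p)$.

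By Lemma 2.1, $(w,t/\bar t)$ is a pair of $\sigma$ under $p$. In particular $\delta_j:=w_{j+1}-w_j\ge0$. Use (P1) to split off the two masses being moved, and change the values of $w$ on them. Then (2.1) gives
$$g(p^{jk})\ge g(p)+\big(\eta\,t_j\delta_j-\eta'\,t_{k+1}\delta_k\big)/\bar t.$$
Together the two inequalities imply
$$\theta\,\frac{t_j\delta_j}{t_{j+1}-t_j}\le\frac{t_{k+1}\delta_k}{t_{k+1}-t_k}.$$

The number $\ell_j:=\log(t_{j+1}/t_j)$ lies between $(t_{j+1}-t_j)/t_{j+1}$ and $(t_{j+1}-t_j)/t_j$. Therefore
$$\theta^3\,\delta_j/\ell_j\le\delta_k/\ell_k\quad\text{for all }j,k.$$
The slope of a chord between two of the points $(\log t_j,w_j)$ is an average of these ratios. So any such slope is at most $\theta^{-3}$ times any other.

If $\min D>0$, let $\theta\uparrow1$. We obtain $Z=a+b\log D$ with $b\ge0$. If $\min D=0$, fix $\theta$ and let $t_0\downarrow0$. The slope of the longest chord is at most $(\max Z-\min Z)/\log(t_n/t_0)$, which tends to zero. Hence $\varphi$ is constant on the positive values of $D$, and ($\alpha$) holds by (P2). Lemma 2.3 with $f(x)=x\log x$ now gives $\rho=\mathsf{EVaR}_r$.

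Finally, let $\rho$ be reducible to $\mathcal C_{\rm st}\cap\mathcal C_{\rm coh}$. Then $\rho=\Lambda_r$ by Theorem 2.1. If $0<r<\infty$, it has a pair $(-1/D,D)$ in which $D>0$ takes at least three values. For this pair $Z$ is not affine in $\log D$, contrary to what was just shown. □

## 3. Concluding remarks

Decomposability is not necessary for a static risk averse problem to have a nested reformulation with law invariant coherent conditional risk measures. Among coherent risk measures, a reformulation that keeps a given optimal policy optimal exists for all convex problems on all finite trees exactly for the likelihood family. The other direction of relative entropy plays the same role for convex conditional risk measures that depend only on the stage. For $\mathsf{AVaR}_\alpha$ with $0<\alpha<1$, there are linear problems for which no choice of law invariant convex conditional risk measures works.

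The conditional risk measures in our constructions come from a worst-case density of the given problem. We have not studied the computational cost of finding the best allocation in Remark 1, or extensions to infinite scenario spaces.
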